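# Round Lower Bounds for Locally Private Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A server wants to minimize the mean of a population of submodular functions $f:2^{[n]}\to[0,1]$. Each of $T$ users holds an independent sample and communicates under $\epsilon$-local differential privacy. We study how many rounds of interaction the server needs.

Our main result is a lower bound against arbitrary protocols. Let $n$ be large, $Te^\epsilon\le\exp(n^{1/5})$ and $\exp(-n^{1/5})\le\alpha\le1/200$. Then expected additive error $\alpha$ requires
$$\Omega\left(\frac{\log n}{\log\log n}\left(1+\frac{\log(1/\alpha)}{\log\log n}\right)\right)$$
rounds. For these $n$ and $\alpha$, the same bound holds without privacy for two players who minimize the average of their functions using messages of $\exp(n^{1/5})$ bits. The proof rests on a new construction of polymatroids from exterior algebra.

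The bound is tight at fixed accuracy. For fixed $\alpha$, $\epsilon\le1$ and large $n$, we give a protocol with $O(\alpha^{-3}\log n/\log\log n)$ rounds and $\tilde O(n^2/\epsilon^2)$ users, each of whom can evaluate her whole function. We do not prove a matching upper bound when $\alpha$ tends to zero with $n$.

## 1 Introduction

Cardoso and Cummings [CC18] introduced differentially private online submodular minimization. Users $1,\dots,T$ arrive in order, and user $i$ holds a submodular cost function $f_i$, which we scale to take values in $[0,1]$. A server picks $S_i\subseteq[n]$ before hearing from her, and is charged
$$\mathrm{Regret}(T)=\sum_{i=1}^Tf_i(S_i)-\min_{S\subseteq[n]}\sum_{i=1}^Tf_i(S).$$
With full information they obtain regret $\tilde O(n^{3/2}\sqrt T/\epsilon)$.

Their server is trusted with the raw functions, and it revises its decision after every user. Either feature can be given up alone. An untrusted server can run the algorithm of Hazan and Kale [HK12] on subgradients to which the users add Laplace noise. For $\epsilon\le1$ this has regret $O(n\sqrt T/\epsilon)$. A trusted server can revise its decision just once, by applying the exponential mechanism [MT07] to an initial batch of users. This has regret $O(n^{1/3}T^{2/3}+\sqrt{nT/\epsilon})$.

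We show that, unless the number of users is exponential in a power of $n$, the two features cannot both be given up. This holds even when the users are independent and identically distributed.

**Definition 1 (Local protocol).** In each round of an *$r$-round protocol*, the users send messages simultaneously. A message may depend arbitrarily on the sender's function, her private coins, the public coins and the messages of earlier rounds. The *transcript* consists of the public coins and all messages, and it determines an output $S\subseteq[n]$. The protocol is *$\epsilon$-locally private* if changing one user's function changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

A user may speak in every round, so this is the fully interactive model of [JMNR19]. The functions are drawn independently from an unknown population $\mathcal P$, and we write $F=\mathbb E_{f\sim\mathcal P}f$. A protocol has *error* $\alpha$ if $\mathbb E F(S)-\min F\le\alpha$ for every $\mathcal P$.

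An *online algorithm with $r$ rounds* holds its rounds between arrivals, hears only from users who have arrived, and chooses $S_i$ from the transcript so far. Then $S_i$ is independent of $f_i$. Outputting $S_i$ for a uniformly random $i$ therefore turns expected regret $\alpha T$ into error $\alpha$.

**Motivating Example.** In [CC18], a retailer selects complementary products to display to its customers. Suppose that preferences stay on the customers' devices and the retailer receives only privatized reports. A round now consists of shipping a new reporting rule and waiting for the answers. Rounds are slow, whereas a device can do a great deal of computation on its own data. The retailer would like to know whether better reporting rules, or many more customers, can replace further rounds.

### 1.1 Our Results and Techniques

Below, $c>0$ is an absolute constant and $o(1)$ refers to $n\to\infty$.

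**Theorem 1 (Main lower bound).** *Let $n$ be sufficiently large, $Te^\epsilon\le\exp(n^{1/5})$ and $\exp(-n^{1/5})\le\alpha\le1/200$. Every $\epsilon$-locally private protocol with $T$ users and error $\alpha$ has*
$$r\ \ge\ c\,\frac{\log n}{\log\log n}\left(1+\frac{\log(1/\alpha)}{\log\log n}\right).\tag{1}$$

Taking $\alpha=T^{-\zeta}$ gives the consequence for online learning.

**Corollary 1.** *Let $n$ be sufficiently large, $Te^\epsilon\le\exp(n^{1/5})$, $0<\zeta<1$ and $T^\zeta\ge200$. An $\epsilon$-locally private online algorithm with expected regret at most $T^{1-\zeta}$ on every population needs at least $c\zeta\log n\log T/(\log\log n)^2$ rounds.*

Error $1/2$ needs no data. If $S^*$ is a minimizer, then $F(\emptyset)+F([n])\le F(S^*)+1$ by submodularity, so a coin flip between $\emptyset$ and $[n]$ suffices. With few rounds, essentially nothing better is possible.

**Theorem 2 (No progress in few rounds).** *If $Te^\epsilon\le\exp(n^{1/5})$ and $r\le c\log n/\log\log n$, then every $\epsilon$-locally private $r$-round protocol has error at least $1/2-o(1)$.*

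The construction also applies when communication is limited and privacy is not required.

**Theorem 3 (Two players).** *Let $n$ be sufficiently large and $\exp(-n^{1/5})\le\alpha\le1/200$. Two players each hold a submodular function with values in $[0,1]$ and send messages of at most $\exp(n^{1/5})$ bits. If on every input their transcript determines a set that minimizes the average of the two functions to expected error $\alpha$, then the number of rounds satisfies (1).*

Finally, (1) has the right order for each fixed $\alpha$.

**Theorem 4 (Upper bound at fixed accuracy).** *For $\alpha\in(0,1)$, $\epsilon\le1$ and $n\ge n_0(\alpha)$, there is an $\epsilon$-locally private protocol with error $\alpha$, $O(\alpha^{-3}\log n/\log\log n)$ rounds and $O(n^2\log^3n/\epsilon^2)$ users. Each user speaks once and makes polynomially many evaluations of her function.*

The lower bounds use two types of users, who hold polymatroids $\rho$ and $\nu$. The server must split a set of elements into a part that is cheap for $\rho$ and a part that is cheap for $\nu$. The intended split follows a hidden chain $A_1\supset A_2\supset\cdots$, whose layers $A_i\setminus A_{i+1}$ go to the two types alternately. The type that knows $A_{i+1}$ knows it only as one entry in an exponentially large table indexed by the candidates for $A_i$. A round therefore reveals only one layer.

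The difficulty is to make such a table submodular. Exponentially many large, overlapping sets must be cheap, while much smaller sets must be expensive. Lemma 3 achieves this by representing the cheap sets as subspaces of an exterior power. It gives a *stage* that takes $\Omega(\log n/\log\log n)$ rounds to solve. We then make the solution of one stage select the starting point of the next, losing only a polylogarithmic factor in accuracy. This yields the product in (1).

The hard functions are obtained probabilistically, and we do not claim that they can be evaluated efficiently. We leave open whether polylogarithmically many rounds suffice at inverse polynomial accuracy.

### 1.2 Related Work

Interaction in the local model was first studied in [KLNRS11]. Smith, Thakurta and Upadhyay [STU17] raised the question for convex optimization, and proved lower bounds for algorithms that use only information near their query points. Following Daniely and Feldman [DF19], Dagan and Feldman [DF20] proved an exponential lower bound for convex losses against arbitrary one-round protocols, and left multiple rounds open. Pointer problems were used to separate kinds of local interaction in [JMNR19, JMR20]. Our information arguments are in the style of Nisan and Wigderson [NW93]. The new part is the encoding of pointers in submodular functions.

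Rounds for submodular minimization have mostly been studied with a value oracle. Lower bounds appear in [BS20, CCK21, CGJS22], and the last of these also uses layers of geometrically decreasing weight. Those bounds hide a single function from the algorithm. They do not apply here, because users who all hold that function can privately report its description in one round. Assadi [Ass17] proved round lower bounds against arbitrary polynomial communication for welfare maximization with subadditive bidders. We know of no published multi-round lower bound of this kind for submodular minimization.

The best published upper bound that we know at fixed accuracy is the $\tilde O(n^{1/3}/\alpha^{2/3})$-round algorithm of [CGJS23]. It accepts noisy subgradients and so runs in the local model. Our protocol combines layered augmentation in the base polytope [Cun85] with Clarkson's reweighting [Cla95]. The balance that saves a factor of $\log\log n$ is modeled on [BCS17].

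The closest predecessor of Lemma 3 is the matroid construction of Balcan and Harvey [BH18]. It needs the overlaps between cheap sets to be smaller than the rank, and our overlaps are far larger. Our proof borrows the use of bounded-width intersections from Razborov's approximation method [Raz85], generic exterior products from Lovász [Lov77], and spread families from [ALWZ21].

## 2 Preliminaries

### 2.1 Submodular Functions

For a vector $y$, write $y(S)=\sum_{u\in S}y_u$, and let $y^+,y^-\ge0$ be its positive and negative parts. A function $f$ is *submodular* if
$$f(X\cup X')+f(X\cap X')\le f(X)+f(X')$$
for all $X,X'$. It suffices to check this on *squares* $X,\ X+u,\ X+v,\ X+u+v$. A *polymatroid* is a nondecreasing submodular function that vanishes at $\emptyset$.

The following facts are standard [Lov83, Fuj05]. The *base polytope* $B(f)$ consists of the vectors with $y(S)\le f(S)-f(\emptyset)$ for all $S$, with equality at $S=[n]$. The *Lovász extension* $\hat f(x)$ is the expected value of $f$ on $\{u:x_u>\xi\}$, for $\xi$ uniform in $[0,1]$. It satisfies
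$$\hat f(x)=f(\emptyset)+\max_{y\in B(f)}\langle y,x\rangle .$$
The maximum is attained by a *greedy vector*, whose coordinates are marginal values of $f$.

Suppose that $f$ takes values in $[0,1]$ and $y\in B(f)$. The constraint for $S=\{u:y_u>0\}$ gives $\|y^+\|_1\le1$ and $\|y^-\|_1\le1$. Hence $\hat f$ is convex and $2$-Lipschitz in $\ell_\infty$.

**Lemma 1.**

*(a) For all sets $X,X',P,P'$,*
$$|(X\cup X')\setminus(P\cup P')|+|(X\cap X')\setminus(P\cap P')|\le|X\setminus P|+|X'\setminus P'|.$$
*The same holds with nonnegative weights on the elements.*

*(b) Let $g,g'$ be submodular on a lattice of sets, with $g'-g$ nondecreasing. Then $g(X\cup X')+g'(X\cap X')\le g(X)+g'(X')$. In particular, $\min(g,g')$ is submodular.*

*Proof.* Part (a) holds element by element. For (b),
$$g(X\cup X')-g(X)\le g(X')-g(X\cap X')\le g'(X')-g'(X\cap X').\qquad\square$$

### 2.2 Tools from Differential Privacy

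A *query* is a public map $f\mapsto g_f\in\mathbb R^n$ with $\|g_f\|_1\le3$. The next lemma follows from the Laplace mechanism [DMNS06] and Bernstein's inequality.

**Lemma 2.** *Let $\epsilon,\tau\le1$. Sending $g_f$ with independent Laplace noise of scale $6/\epsilon$ in each coordinate is $\epsilon$-private. With probability at least $1-n^{-2}$, the average of $O(n^2\log n/(\epsilon\tau)^2)$ such reports from fresh users is within $\tau/n$ of $\mathbb Eg_f$ in every coordinate.*

## 3 Lower Bounds

Sections 3.1–3.3 build the hard functions. Section 3.4 bounds what a protocol learns about them and proves Theorems 1–3.

### 3.1 Polymatroids with Prescribed Cheap Sets

Fix integers $1\le t\le d$ and put $\kappa=6d^3$. A family of index sets is *thin* if its members have sizes between $1$ and $t$, and at most $\kappa^j$ of them have size $j$. A thin family has at most $2\kappa^t$ members. For subsets $D_a$ of a finite set $U$, write $D_I=\bigcap_{a\in I}D_a$, with $D_\emptyset=U$.

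**Lemma 3.** *Let $(D_a)$ be a finite family with $|D_I|\le\beta$ whenever $|I|=t+1$. Let $k\ge2\beta(\kappa d)^{2t}$ be positive. There is a polymatroid $\rho:2^U\to[0,1]$, with marginals at most $1/k$, such that:*

*(a) $\rho(D_a)\le2t/d$ for every $a$;*

*(b) if $\rho(X)<1$, then $\big|X\setminus\bigcup_{I\in\Phi}D_I\big|\le k\rho(X)$ for some thin family $\Phi$.*

The number of sets $D_a$ does not appear in the statement.

*Proof.* Choose vectors $v_a\in\mathbb R^d$ whose coordinates are algebraically independent over $\mathbb Q$. Let $\mathcal E=\bigwedge^t\mathbb R^d$, which has dimension $M=\binom dt$. For $|I|\le t$, let $v_I$ be the wedge product of the $v_a$ with $a\in I$, and put
$$W_I=v_I\wedge{\textstyle\bigwedge^{t-|I|}}\mathbb R^d\subseteq\mathcal E .$$
Then $W_\emptyset=\mathcal E$, $\dim W_{\{a\}}=Mt/d$, and $W_I\subseteq W_J$ whenever $J\subseteq I$. For a subspace $W\subseteq\mathcal E$, let $\Phi(W)$ consist of the inclusion-minimal sets $I$ with $|I|\le t$ and $W_I\subseteq W$.

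*Step 1: if $W\ne\mathcal E$, then $\Phi(W)$ is thin.* The empty set is not in $\Phi(W)$. Suppose that $\Phi(W)$ has more than $\kappa^j$ members of size $j$, and put $\kappa_0=2d^3$. Partition the indices randomly into $j$ classes. A given $j$-set meets every class with probability $j!/j^j\ge e^{-j}$. So for some partition, the family $\mathcal F$ of members of size $j$ that meet every class has $|\mathcal F|>\kappa_0^j$.

Write $\mathcal F_J=\{I\setminus J:J\subseteq I\in\mathcal F\}$. Choose an inclusion-maximal $J$ with $|\mathcal F_J|>\kappa_0^{j-|J|}$, and put $\mathcal G=\mathcal F_J$ and $s=j-|J|$. Then $s\ge1$, and each member of $\mathcal G$ has one index in each of $s$ fixed classes. By maximality, any set $J'$ lies in at most $\kappa_0^{-|J'|}|\mathcal G|$ members of $\mathcal G$.

Keep each index independently with probability $\theta=1/(2d^2)$, and let $Y$ count the members of $\mathcal G$ that are kept entirely. Grouping pairs of members by their intersection gives
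$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_{i=0}^s\binom si(\kappa_0\theta)^{-i}=(1+1/d)^s\le e .$$
Thus $\Pr[Y>0]\ge1/e$. A random set of density $1/d$ can be coupled to contain $2d$ independent sets of density $\theta$. It therefore contains no member of $\mathcal G$ with probability at most $(1-1/e)^{2d}<2^{-d}$.

Now give each index $a$ an independent uniform color $\chi(a)\in[d]$. For $z_1<\dots<z_s$ in $[d]$, keep the indices of the $i$th class that have color $z_i$. This keeps each index of the $s$ classes independently with probability $1/d$. By a union bound, some coloring has the property that every $s$-subset of $[d]$ equals $\chi(I)$ for some $I\in\mathcal G$.

If each $v_a$ is replaced by the standard basis vector $e_{\chi(a)}$, the products $v_I$ with $I\in\mathcal G$ span $\bigwedge^s\mathbb R^d$. So some full-rank minor of their coordinate matrix is a nonzero integer polynomial, and the original products span this space too. Consequently
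$$W\supseteq\sum_{I\in\mathcal G}v_J\wedge v_I\wedge{\textstyle\bigwedge^{t-j}}\mathbb R^d=W_J .$$
Since $J$ is a proper subset of a member of $\Phi(W)$, this contradicts minimality.

*Step 2: the function.* Let $U_W=\bigcup_{I\in\Phi(W)}D_I$. This equals the union of all $D_I$ with $|I|\le t$ and $W_I\subseteq W$, so it grows with $W$. Define
$$g(W)=1-\Big(1-\frac{\dim W}M\Big)^2,\qquad \rho(X)=\min_W\Big\{g(W)+\frac{|X\setminus U_W|}k\Big\}.$$
This function is nondecreasing, vanishes at $\emptyset$, and has marginals at most $1/k$. Taking $W=\mathcal E$ gives $\rho\le1$, and taking $W=W_{\{a\}}$ gives (a). If $\rho(X)<1$, the minimizing subspace is proper, so Step 1 gives (b).

*Step 3: submodularity.* Let $W,W'$ attain the minima for $X,X'$. We use $W+W'$ for $X\cup X'$ and $W\cap W'$ for $X\cap X'$. If one subspace contains the other, Lemma 1(a) gives the required inequality.

Otherwise both subspaces are proper, and
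$$g(W)+g(W')-g(W+W')-g(W\cap W')=\frac{2aa'}{M^2}\ge\frac2{M^2},$$
where $a,a'\ge1$ are the codimensions of $W\cap W'$ in $W$ and $W'$.

The set $U_W\cap U_{W'}$ is a union of at most $4\kappa^{2t}$ sets $D_{I\cup I'}$, with $I\in\Phi(W)$ and $I'\in\Phi(W')$. If $|I\cup I'|\le t$, then $W_{I\cup I'}\subseteq W\cap W'$, so $D_{I\cup I'}\subseteq U_{W\cap W'}$. Every other such set has size at most $\beta$. Hence
$$\frac{|(U_W\cap U_{W'})\setminus U_{W\cap W'}|}k\le\frac{4\kappa^{2t}\beta}k\le\frac2{M^2}.$$
The last two displays, the inclusion $U_{W+W'}\supseteq U_W\cup U_{W'}$ and Lemma 1(a) prove submodularity. $\square$

### 3.2 One Stage

For the rest of Section 3, $n$ is sufficiently large and $\ell=\lceil\ln n\rceil$. Let $m$ be the largest odd integer at most $\ln n/(1100\ln\ell)$, and set
$$t=10m,\qquad d=\ell^2,\qquad \kappa=6\ell^6,\qquad p=\ell^{-20},\qquad R=4\ell/p,$$
$$N=2^{\lceil4n^{1/5}\rceil},\qquad Q=\lceil n^{1/4}\rceil,\qquad |U|=\lceil\sqrt n\rceil,\qquad k=p^m|U|/2 .$$
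A *word* is a sequence of between $1$ and $m$ letters from $[N]$. The next lemma records properties of random sets and is proved in the appendix.

**Lemma 4.** *There are sets $K_v\subseteq U$, one for each word, and sets $C_b\subseteq[Q]$, one for each letter, with the following properties.*

*(a) For every set $I$ of at most $11m$ words, $K_I=\bigcap_{v\in I}K_v$ satisfies $\frac12p^{|I|}|U|\le|K_I|\le2p^{|I|}|U|$.*

*(b) Take any $R$ distinct letters. For each such letter $b$, take a thin family $\Phi_b$ whose indices are words of length at least two that start with $b$. Then the $R$ sets $K_b\setminus\bigcup_{I\in\Phi_b}K_I$ cover all but at most $k$ elements of $U$.*

*(c) $|C_b|\ge0.45Q$, and $|C_b\cap C_{b'}|\le0.3Q$ for $b\ne b'$.*

Fix these sets. Let $A_v$ be the intersection of the $K_u$ over all prefixes $u$ of $v$, including $v$ itself. A stage is specified by a *pointer map* $\sigma$ from words to letters. Put
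$$D_v=A_v\setminus K_{v\sigma(v)}\quad\text{if }|v|<m,\qquad D_v=A_v\quad\text{if }|v|=m .$$
Since $D_v\subseteq K_v$, any $t+1$ of these sets share at most $\beta=2p^{t+1}|U|$ elements. Also $(\kappa d)^{2t}\le\ell^{170m}$ and $k/(2\beta)=\ell^{180m+20}/8$. So Lemma 3 applies to every subfamily. We use it in two ways.

- For a letter $b$, apply it to the sets $D_v$ for which $v$ has even length and starts with $b$. Let $\rho_b(X)$ be the value of the resulting polymatroid on $X\cap K_b$.
- For $O\subseteq[N]$, apply it to the sets $D_v$ for which $v$ has odd length, omitting those with $|v|=m$ and $\sigma(v)\notin O$. Call the result $\nu_O$.

Thus $\rho_b$ depends only on the pointers at even lengths, and $\nu_O$ only on those at odd lengths. Whether $U$ can be split cheaply between them depends on where the pointers lead.

**Lemma 5.** *Start from the word $b$ and repeatedly append the pointer of the current word, until reaching a word $\pi$ of length $m$.*

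*(a) If $\sigma(\pi)\in O$, then $\rho_b(U\setminus Z)+\nu_O(Z)=o(1)$ for a set $Z$ that depends only on $\pi$.*

*(b) If $\sigma(\pi)\notin O$, then $\rho_b(U\setminus Z)+\nu_O(Z)\ge1-o(1)$ for every $Z\subseteq U$.*

*Proof.* The sets $D_v$, as $v$ ranges over the prefixes of $\pi$, partition $K_b$. For (a), let $Z$ be the union of those with $|v|$ odd. By subadditivity and Lemma 3(a), the total cost is at most $2mt/d=o(1)$.

For (b), let $y$ be the uniform probability measure on $A_\pi$. By Lemma 4(a), $|A_\pi|\ge k$. Neither of the two families contains the index $\pi$. Let $I$ be a set of at most $t$ indices from either family. If $I$ contains a proper prefix of $\pi$, then $y(D_I)=0$. Otherwise Lemma 4(a), applied to $I$ together with the $m$ prefixes of $\pi$, gives $y(D_I)\le4p^{|I|}$. Every thin family $\Phi$ therefore satisfies
$$y\Big(\bigcup_{I\in\Phi}D_I\Big)\le4\sum_{j\ge1}(\kappa p)^j\le8\kappa p .$$
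Each element has measure at most $1/k$, and $A_\pi\subseteq K_b$. By Lemma 3(b), both $\rho_b(X)$ and $\nu_O(X)$ are at least $y(X)-8\kappa p$ for every $X$. Adding the bounds for $U\setminus Z$ and $Z$ gives $1-16\kappa p=1-o(1)$. $\square$

### 3.3 Chaining the Stages

We want the previous stage to choose the starting letter $b$. Switching among the functions $\rho_b$ in a submodular way requires one function whose marginals dominate all of theirs. The range of that function governs the accuracy lost per stage. The obvious choice $|X|/k$ has range polynomial in $n$, so we need a better one.

**Lemma 6.** *Let $H=2R^2$. There is a polymatroid $\rho_\top:2^U\to[0,H]$, determined by the $\rho_b$, such that $\rho_\top-\rho_b$ is nondecreasing for every letter $b$.*

*Proof.* If $\rho_b(X)<1$, then Lemma 3(b) and $D_I\subseteq K_I$ give a thin family $\Phi_b$ such that $X$ has at most $k$ elements in $K_b\setminus\bigcup_{I\in\Phi_b}K_I$. If this happens for $R$ letters, Lemma 4(b) gives $|X|\le(R+1)k$.

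Call $X$ *large* if $|X|>(R+1)k$. On a large set, fewer than $R$ letters have $\rho_b(X)<1$. Consider the submodular functions
$$g(X)=H-\sum_{b\in[N]}(1-\rho_b(X)),\qquad g'(X)=R|X|/k .$$
On large sets, $g$ takes values in $[H-R,H]$ and has marginals at most $R/k$. Define $\rho_\top=\min(g,g')$ on large sets and $\rho_\top=g'$ elsewhere.

If $|X|\le(R+1)k+2$, then $g'(X)\le R(R+2)\le H-R$, so $\rho_\top(X)=g'(X)$. Every square either lies in this range or consists of large sets. In the first case $\rho_\top$ is modular on the square, and in the second Lemma 1(b) applies. So $\rho_\top$ is submodular, and its values lie in $[0,H]$.

At a set that is not large, the marginals of $\rho_\top$ equal $R/k\ge1/k$. At a large set they are at least those of $g$, because $\rho_\top-g=\min(0,g'-g)$ is nondecreasing there. In both cases they dominate the marginals of every $\rho_b$. $\square$

Add two states $\bot$ and $\top$ to the letters. Order the states by $\bot<b<\top$, with distinct letters incomparable. Set
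$$\rho_\bot=0,\quad C_\bot=\emptyset,\quad C_\top=[Q],\qquad \lambda_\bot=0,\quad\lambda_b=0.4,\quad\lambda_\top=0.45,\qquad\Lambda=20H .$$
For $Y\subseteq[Q]$ and $Z=(Z_1,\dots,Z_Q)$ with $Z_q\subseteq U$, define
$$G_s(Z)=\frac1Q\sum_q\rho_s(U\setminus Z_q),\qquad \mathrm{In}(Y,Z)=\min_s\Big\{\Lambda\Big(\lambda_s+\frac{|Y\setminus C_s|}Q\Big)+G_s(Z)\Big\}.$$

**Lemma 7.** *The function $\mathrm{In}$ is jointly submodular and takes values in $[0,\Lambda]$. Replacing $Y$ by $Y'$ changes it by at most $\Lambda|Y\triangle Y'|/Q$. For every letter $b$,*
$$\mathrm{In}(C_b,Z)=0.4\Lambda+G_b(Z).$$

*Proof.* The state $\bot$ gives the bound on the range, and the Lipschitz bound holds for each state separately. At $Y=C_b$, the state $b$ costs at most $0.4\Lambda+1$. By Lemma 4(c), every other state costs at least $0.45\Lambda$. This proves the last claim.

For submodularity, let $s,s'$ be optimal for $(Y,Z)$ and $(Y',Z')$. If $s\le s'$, use $s'$ for the union and $s$ for the intersection. Lemma 1(a) handles the terms in $Y$. Lemma 1(b), applied to $\rho_s$ and $\rho_{s'}$ at $U\setminus Z_q$ and $U\setminus Z_q'$, handles the terms in $Z$. The case $s'\le s$ is symmetric.

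If $s,s'$ are distinct letters, use $\top$ for the union and $\bot$ for the intersection. Their total cost is at most
$$0.45\Lambda+H+\Lambda\frac{|Y\cap Y'|}Q\le\Lambda\Big(0.8+\frac{|Y\setminus C_s|+|Y'\setminus C_{s'}|}Q\Big),$$
by Lemma 4(c). This is at most $\mathrm{In}(Y,Z)+\mathrm{In}(Y',Z')$. $\square$

The function $\mathrm{In}$ reads a codeword. To write the next one, put $O_q=\{b:q\notin C_b\}$ and
$$\mathrm{Out}(Z,Y)=\frac1Q\Big(\sum_{q\notin Y}\nu_{O_q}(Z_q)+\frac{|Y|}2\Big).$$
This function takes values in $[0,1]$. It is jointly submodular, because it is submodular in $Z$, modular in $Y$, and adding an element to $Y$ can only lower the marginals in $Z$.

**The hard functions.** Fix an integer $1\le L\le n^{1/5}$ and let $h=Lm$. Each stage $j\in[L]$ has its own $Q$ copies of $U$ and one copy of $[Q]$. This uses $LQ(|U|+1)\le n$ elements, and the remaining elements are ignored. We write a set as $S=(Z^j,Y^j)_{j\le L}$.

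There are $h$ *tables* $\sigma_1,\dots,\sigma_h$. Table $\sigma_{(j-1)m+e}$ gives the pointers of stage $j$ on words of length $e$. A user of *type* $0$ holds the even-numbered tables, and a user of type $1$ holds the odd-numbered ones. In each stage, one type can therefore form $\mathrm{In}(Y^{j-1},Z^j)$ and the other can form $\mathrm{Out}(Z^j,Y^j)$. In stage $1$ we use $G_{x_0}(Z^1)$ in place of $\mathrm{In}$, for a fixed letter $x_0$.

Let $\omega=\ell^{-43}$, so that $\Lambda\omega\le1/8$. A user's cost function is
$$f(S)=\frac12\sum_{j=1}^L\omega^{j-1}\cdot(\text{her function in stage }j).$$
It is submodular and takes values in $[0,1]$.

A *path* is a sequence $x=(x_1,\dots,x_h)\in[N]^h$. For $(j-1)m<i\le jm$, let $v_i$ be the word $(x_{(j-1)m},\dots,x_{i-1})$. Table $\sigma_i$ is *consistent* with $x$ if $\sigma_i(v_i)=x_i$. A population is consistent with $x$ if each type has probability $1/2$ and all tables in its support are consistent with $x$.

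Let $\mathrm{dec}(S)$ be a letter $b$ that minimizes $|Y^L\triangle C_b|$.

**Lemma 8.** *If the population is consistent with $x$ and $\mathrm{dec}(S)\ne x_h$, then $F(S)-\min F\ge\omega^{L-1}/110$.*

*Proof.* Write $F=\frac14\sum_j\omega^{j-1}\Gamma_j(Y^{j-1},Z^j,Y^j)$, where $\Gamma_j$ is the sum of the two types' expected functions in stage $j$. Put $b_j=x_{jm}$ and $\Delta_j=|Y^j\triangle C_{b_j}|/Q$, with $\Delta_0=0$.

By Lemma 7, $\Gamma_j(C_{b_{j-1}},Z,Y)$ is a constant plus the average over $q$ of
$$\mathbb E\rho_{b_{j-1}}(U\setminus Z_q)+\mathbf 1[q\notin Y]\,\mathbb E\nu_{O_q}(Z_q)+\tfrac12\mathbf 1[q\in Y].$$
If $q\in Y$, the minimum of this expression over $Z_q$ is $1/2$. If $q\notin Y$, the minimum is at least $3/4$ when $q\in C_{b_j}$, and at most $1/4$ otherwise. This follows from Lemma 5, whose bounds survive the expectation because all consistent tables lead to the same word $\pi$ and the same final pointer $b_j$.

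Thus $\Gamma_j(C_{b_{j-1}},\cdot,\cdot)$ has a minimizer $(Z^{j*},C_{b_j})$, with value $\Gamma_j^*$ say, and each wrong coordinate of $Y$ costs at least $1/(4Q)$ more. The Lipschitz bound of Lemma 7 now gives
$$\Gamma_j(Y^{j-1},Z^j,Y^j)\ge\Gamma_j^*+\Delta_j/4-\Lambda\Delta_{j-1}.$$
The set $S^*=(Z^{j*},C_{b_j})_j$ attains $\Gamma_j^*$ in every stage. Summing over $j$ and using $\Lambda\omega\le1/8$, we get $F(S)-F(S^*)\ge\omega^{L-1}\Delta_L/16$.

Distinct codewords differ in at least $0.3Q$ places. So $\mathrm{dec}(S)\ne x_h$ implies $\Delta_L\ge0.15$, which proves the lemma. $\square$

### 3.4 Round Analysis

Identify $[N]$ with the field of order $N$. For a path $x$ and $i\le h$, define a population $\mathcal P_x^i$ as follows. The type is uniform. The user's tables are independent uniformly random affine maps, conditioned on $\sigma_l(v_l)=x_l$ for those of her tables that have $l\le i$. The population $\mathcal P_x^i$ depends only on $x_1,\dots,x_i$, and $\mathcal P_x^h$ is consistent with $x$.

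A user's data has only $O(hm\log N)=o(n)$ bits, so without privacy she could send all of it at once. For a function $\psi$ of her data, write $\mathcal P\psi$ for its expectation under $\mathcal P$.

**Lemma 9.** *Fix $1\le i\le h$, letters $x_1,\dots,x_{i-1}$ and a function $\psi\ge0$. If $x_i,\dots,x_h$ are independent and uniform, then*
$$\mathbb E\,|\mathcal P_x^h\psi-\mathcal P_x^i\psi|\le\frac{h\max\psi}{\sqrt N}.$$

*Proof.* It suffices to show that $\mathbb E|\mathcal P_x^l\psi-\mathcal P_x^{l-1}\psi|\le\max\psi/\sqrt N$ for each $l>i$. Fix $x_1,\dots,x_{l-2}$. Only the type that holds $\sigma_l$ contributes to the difference. That type does not hold $\sigma_{l-1}$, so its law under $\mathcal P_x^{l-1}$ does not depend on $x_{l-1}$ or $x_l$.

Work under this law, and let $\xi_a$ be the value of $\sigma_l$ at the word $v_l$ obtained when $x_{l-1}=a$. These $N$ words are distinct, so the $\xi_a$ are uniform and pairwise independent. The spaces of mean-zero functions of the different $\xi_a$ are therefore orthogonal. Bessel's inequality gives
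$$\frac1{N^2}\sum_{a,a'}\big(\mathbb E[\psi\mid\xi_a=a']-\mathbb E\psi\big)^2\le\frac{\operatorname{Var}\psi}N .$$
Passing to $\mathcal P_x^l$ conditions on $\xi_{x_{l-1}}=x_l$, and the pair $(x_{l-1},x_l)$ is uniform. Cauchy–Schwarz finishes the proof. $\square$

**Lemma 10.** *Let $x$ be uniform, and run an $\epsilon$-locally private protocol with $r<h$ rounds on $T$ users from $\mathcal P_x^h$. The joint law of $x$ and the transcript is within total variation distance $Te^\epsilon h^2/\sqrt N$ of a law in which $x$ is uniform and the transcript depends on $x$ only through $x_1,\dots,x_r$.*

*Proof.* Fix the public coins. We write the proof for discrete messages. In general, sums become integrals of densities, which exist because a user's data takes finitely many values.

Given all users' data, the probability of a partial transcript is a product with one factor per user. Each factor depends on the data of that user alone. By privacy, for any possible transcript, each factor varies by a ratio of at most $e^\epsilon$ as her data varies.

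Fix a possible transcript of the first $i-1$ rounds. Under any population $\mathcal P$, the next messages are conditionally independent. For a given user, let $\psi_\mu$ be her factor after she also sends the message $\mu$, viewed as a function of her data. She sends $\mu$ with probability
$$\frac{\mathcal P\psi_\mu}{\sum_{\mu'}\mathcal P\psi_{\mu'}}.$$
Rescale these functions so that $\sum_\mu\psi_\mu$ has minimum $1$. Comparing with the point where this minimum is attained gives $\sum_\mu\max\psi_\mu\le e^\epsilon$. The denominator above is at least $1$. So her message laws under two populations $\mathcal P,\mathcal P'$ have total variation distance at most $\sum_\mu|\mathcal P\psi_\mu-\mathcal P'\psi_\mu|$.

Define an ideal process that generates round $i$ by the displayed formula with $\mathcal P=\mathcal P_x^i$. Its transcript has the required dependence on $x$. In particular, $x_i,\dots,x_h$ remain uniform given $x_1,\dots,x_{i-1}$ and the first $i-1$ rounds. By Lemma 9, along the ideal process each user's real and ideal message laws have expected distance at most $he^\epsilon/\sqrt N$. Summing over users and rounds proves the lemma. $\square$

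The next lemma is the usual pointer-chasing bound [NW93]. The appendix proves it in the form we need.

**Lemma 11.** *Let the tables be independent uniformly random maps, and let $x$ be the path consistent with them. Two players, one of each type, exchange messages of at most $\exp(n^{1/5})$ bits for fewer than $h$ rounds. Any function of their transcript equals $x_h$ with probability $o(1)$.*

**Proof of Theorem 1.** Set
$$L=1+\left\lfloor\frac{\ln(1/(200\alpha))}{43\ln\ell}\right\rfloor .$$
Then $L\le n^{1/5}$ and $\omega^{L-1}\ge200\alpha$. For a suitable $c$, the number $h=Lm$ is at least the right side of (1).

Suppose that $r<h$, and run the protocol on $\mathcal P_x^h$ with $x$ uniform. Since $\sqrt N\ge4^{n^{1/5}}$, the distance in Lemma 10 is $o(1)$. Hence $\Pr[\mathrm{dec}(S)=x_h]\le1/N+o(1)$. By Lemma 8, the error averaged over $x$ is at least $(1-o(1))\,200\alpha/110>\alpha$. This is a contradiction. $\square$

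**Proof of Theorem 2.** Take $L=1$, so that $h=m$, and fix $O\subseteq[N]$ of size $N/2$. We use simpler cost functions on the ground set $U$. Type $0$ holds $Z\mapsto\rho_{x_0}(U\setminus Z)$, and type $1$ holds $\nu_O$. Lemmas 9 and 10 concern only the tables, so they still apply.

Let $F_x$ be the mean function under $\mathcal P_x^m$. By Lemma 5, $\min F_x=o(1)$ if $x_m\in O$, and $F_x\ge1/2-o(1)$ everywhere if $x_m\notin O$.

Let $r\le m-2$, and pass to the ideal process of Lemma 10 at a cost of $o(1)$. There, $(x_{m-1},x_m)$ is uniform given the output $S$ and the earlier letters. Apply Lemma 9 with $i=m-1$ and $\psi(f)=f(S)$. It shows that $F_x(S)$ is within $o(1)$, in expectation, of the quantity $\mathcal P_x^{m-1}\psi$, which is independent of $x_m$. Therefore
$$\mathbb E[F_x(S)\mid x_m\in O]\ge\mathbb E[F_x(S)\mid x_m\notin O]-o(1)\ge1/2-o(1).$$
So the error is at least $1/2-o(1)$ for some $x$ with $x_m\in O$. $\square$

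**Proof of Theorem 3.** Choose $L$ as for Theorem 1, and give the players the hard functions built from uniformly random tables. The uniform distribution on their two functions is a population consistent with $x$. Lemmas 8 and 11 show that fewer than $h$ rounds leave expected error greater than $\alpha$. $\square$

## 4 Fixed Accuracy Setting

This section proves Theorem 4, with notation independent of Section 3. Fix $\alpha\in(0,1)$ and set
$$D=\lceil1/\alpha\rceil,\quad\gamma=(\ln n)^{-1/4},\quad\theta=\gamma^{1/(4D)},\quad\tau=\frac\gamma{20},\quad P=\Big\lceil\frac{\ln n}{\alpha\ln(1/\theta)}\Big\rceil,\quad J=\Big\lceil\frac{1600}{\gamma^2}\Big\rceil .$$
Note that $\theta\to0$ as $n\to\infty$.

The protocol associates with every function $f$ a base $y_f\in B(f)$ and a probability vector $w_f$ on $[n]$. Both are determined by $f$ and the transcript, with ties broken by a fixed rule. A fresh user can therefore compute them for her own function. We write
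$$h_f(S)=f(S)-f(\emptyset)-y_f(S),\qquad c_f=w_f+|y_f|,\qquad b=\mathbb Ey_f .$$
The function $h_f$ is nonnegative and submodular, and it vanishes at $\emptyset$ and $[n]$. In particular,
$$\min F\ge F(\emptyset)-\|b^-\|_1 .\tag{2}$$

Each phase tries to find nested sets that nearly attain (2). If it succeeds, the users increase the weights of the elements on which they disagree with these sets. If it fails, the protocol improves the bound (2). Every query takes one round and is answered by Lemma 2. A tilde denotes the resulting estimate.

**Algorithm 1: Grow and Reweight.**

Initialize $y_f$ to a greedy vector and $w_f$ to the uniform vector. Repeat the following phase until $P$ phases have succeeded.

1. Query $b=\mathbb Ey_f$ and $c=\mathbb Ec_f$. Put $W_u=\tilde c_u+2/n$ and $S_0=\{u:\tilde b_u\le-\theta W_u\}$.
2. For $i=0,\dots,D-1$, let $X_{f,i}$ minimize
$$h_f(X)+c_f(S_i\setminus X)+\theta c_f(X\setminus S_i).\tag{3}$$
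Query the vector $a_u=\mathbb E\big[c_f(u)\mathbf 1[u\in X_{f,i}]\big]$, and put $S_{i+1}=S_i\cup\{u:\tilde a_u\ge\theta W_u\}$.
3. If $\tilde b^+(S_D)\le\alpha$, the phase *succeeds*. Record $S_0,\dots,S_{D-1}$. Multiply $w_f$ by $1/\theta$ on the set
$$E_f=\bigcup_{i<D}\big((S_i\setminus X_{f,i})\cup(X_{f,i}\setminus S_{i+1})\big),$$
and renormalize it.
4. Otherwise the phase *fails*. Let $g_f(S)=\min_X\{h_f(X)+c_f(X\triangle S)\}$, and let $z_f(x)$ be the greedy vector of $g_f$ at $x$. Start from $x^1=0$. For $s=1,\dots,J$, query $z^s=\mathbb Ez_f(x^s)$ and set
$$x_u^{s+1}=\mathrm{proj}_{[0,1]}\Big(x_u^s-\frac{\tilde b_u+\tilde z_u^s}{2W_u\sqrt J}\Big).$$
Then add $\frac1J\sum_sz_f(x^s)$ to $y_f$.

If more than $2/\gamma$ phases fail, stop and output $\emptyset$. Otherwise let $\bar x$ be the average indicator vector of the recorded sets, and output $\{u:\bar x_u>\xi\}$ for $\xi$ uniform in $[0,1]$.

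The update in Step 4 is valid for the following reasons. The function $g_f$ is a partial minimum of a jointly submodular function, so it is submodular. It satisfies $0\le g_f\le h_f$, so $B(g_f)\subseteq B(h_f)$ and $y_f$ stays in $B(f)$. Its marginals in $u$ are at most $c_f(u)$ in absolute value, so $|z_f(x)|\le c_f$.

**Theorem 5 (Privacy guarantee).** *For $\epsilon\le1$, Algorithm 1 is $\epsilon$-locally private.*

*Proof.* Every queried vector is bounded coordinatewise in absolute value by $c_f$, and $\|c_f\|_1\le3$. Each user answers one query, so Lemma 2 applies. $\square$

**Theorem 6 (Accuracy guarantee).** *For fixed $\alpha\in(0,1)$, $\epsilon\le1$ and $n\ge n_0(\alpha)$, Algorithm 1 has error at most $8\alpha$ and uses $O(\alpha^{-3}\log n/\log\log n)$ rounds.*

### 4.1 Accuracy Analysis of Algorithm 1

The number of rounds is $O\big((P+1/\gamma)D+J/\gamma\big)$. Since $P=O(\alpha^{-2}\log n/\log\log n)$ and $J/\gamma=O(\log^{3/4}n)$, this is the claimed bound.

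With probability at least $1-1/n$, every answer is accurate to $\tau/n$ in every coordinate. Fix such a transcript. All expectations below are over $f\sim\mathcal P$. In every phase,
$$W_u\ge\mathbb Ec_f(u)+1/n,\qquad|\tilde b_u|\le W_u,\qquad\|W\|_1\le6 .$$
In Step 2, an element of $S_{i+1}\setminus S_i$ has $a_u\ge\theta W_u/2$, and an element outside $S_{i+1}$ has $a_u\le2\theta W_u$.

**Lemma 12.** *A failed phase decreases $\|b^-\|_1$ by at least $\gamma/2$. Hence at most $2/\gamma$ phases fail.*

*Proof.* Define
$$\Psi(S)=\tilde b^+(S)+\tilde b^-([n]\setminus S)+\mathbb Eg_f(S)=\|\tilde b^-\|_1+\tilde b(S)+\mathbb Eg_f(S).$$
We first show that the phase succeeds if $\Psi(S^*)\le\gamma$ for some $S^*$. Let $X_f^*$ attain $g_f(S^*)$, and put $\delta_i=W(S_i\setminus S^*)$. Then $\delta_0\le\gamma/\theta$.

Since $h_f$ is nonnegative and submodular, $h_f(X_{f,i}\cap X_f^*)\le h_f(X_{f,i})+h_f(X_f^*)$. Comparing $X_{f,i}$ with $X_{f,i}\cap X_f^*$ in (3) gives
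$$\theta c_f\big(X_{f,i}\setminus(S_i\cup X_f^*)\big)\le h_f(X_f^*)+c_f(S_i\setminus X_f^*).$$
Replacing $X_f^*$ by $S^*$ inside the two weights costs at most $c_f(X_f^*\triangle S^*)$. Thus
$$\theta c_f\big(X_{f,i}\setminus(S_i\cup S^*)\big)\le g_f(S^*)+c_f(S_i\setminus S^*).$$
Taking expectations yields $\delta_{i+1}-\delta_i\le2\theta^{-2}(\gamma+\delta_i)$. Since $\gamma=\theta^{4D}$, for large $n$ we obtain
$$\tilde b^+(S_D)\le\gamma+\delta_D\le(3/\theta^2)^D\cdot2\gamma/\theta\le2\cdot3^D\theta\le\alpha .$$

So in a failed phase, $\Psi>\gamma$ everywhere. Each iterate of Step 4 then satisfies
$$\langle\tilde b+\tilde z^s,x^s\rangle\ge\hat\Psi(x^s)-\|\tilde b^-\|_1-\tau\ge\gamma-\|\tilde b^-\|_1-\tau .$$
Coordinate $u$ runs online gradient descent on $[0,1]$ with gradients bounded by $2W_u$, so its regret is at most $2W_u\sqrt J$ [Zin03]. Writing $\bar z=\frac1J\sum_s\tilde z^s$, we get
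$$-\|(\tilde b+\bar z)^-\|_1=\min_{x\in[0,1]^n}\langle\tilde b+\bar z,x\rangle\ge\gamma-\|\tilde b^-\|_1-\tau-12/\sqrt J .$$
The new $b$ is within $2\tau$ of $\tilde b+\bar z$ in $\ell_1$, and the old $b$ is within $\tau$ of $\tilde b$. The decrease is therefore at least $\gamma-4\tau-12/\sqrt J\ge\gamma/2$. Finally, $\|b^-\|_1\le1$ at the start, and successful phases leave $b$ unchanged. $\square$

**Lemma 13.** *In a successful phase, $\mathbb Ec_f(E_f)\le15D\theta$ and*
$$\frac1D\sum_{i<D}\mathbb Ef(X_{f,i})\le\min F+3\alpha+o(1).$$

*Proof.* Comparing with $X=[n]$ in (3) gives $h_f(X_{f,i})+c_f(S_i\setminus X_{f,i})\le3\theta$. Also $\mathbb Ec_f(X_{f,i}\setminus S_{i+1})\le2\theta\|W\|_1\le12\theta$. This proves the first claim.

For $u\notin E_f$ we have $\mathbf 1[u\in S_i]\le\mathbf 1[u\in X_{f,i}]\le\mathbf 1[u\in S_{i+1}]$ for all $i<D$. Telescoping gives
$$\Big|\frac1D\sum_{i<D}\big(\mathbf 1[u\in X_{f,i}]-\mathbf 1[u\in S_i]\big)\Big|\le\frac1D\qquad(u\notin E_f).\tag{4}$$
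Since $|y_f|\le c_f$ and $\|y_f\|_1\le2$, it follows that
$$\frac1D\sum_{i<D}\mathbb Ef(X_{f,i})\le F(\emptyset)+\frac1D\sum_{i<D}b(S_i)+\frac2D+15D\theta+3\theta .$$
Because $S_0\subseteq S_i\subseteq S_D$ and the phase succeeded, $b(S_i)\le-\|b^-\|_1+\alpha+6\theta+2\tau$. Now apply (2). $\square$

**Proof of Theorem 6.** By Lemma 12, the algorithm completes $P$ successful phases. Let $\bar x_f$ be the average indicator vector of the sets $X_{f,i}$ in these phases. Let $N_{f,u}$ count the successful phases in which $u\in E_f$, and let $Z_{f,1},\dots,Z_{f,P}$ be the normalizing factors in Step 3.

The final weight of $u$ is $\theta^{-N_{f,u}}/(n\prod_jZ_{f,j})$, and it is at most $1$. Lemma 13 gives $\mathbb EZ_{f,j}\le1+15D$. By Jensen's inequality,
$$\frac1P\,\mathbb E\max_uN_{f,u}\le\frac{\ln n+P\ln(1+15D)}{P\ln(1/\theta)}\le\alpha+o(1).$$
Together with (4), this gives $\mathbb E\|\bar x-\bar x_f\|_\infty\le2\alpha+o(1)$. The Lipschitz bound, convexity and Lemma 13 now imply
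$$\hat F(\bar x)\le\mathbb E\hat f(\bar x_f)+2\,\mathbb E\|\bar x-\bar x_f\|_\infty\le\min F+7\alpha+o(1).$$
The output has expected cost $\hat F(\bar x)$. Inaccurate transcripts add at most $1/n$ to the error. $\square$

**Proof of Theorem 4.** Run Algorithm 1 with $\alpha/8$ in place of $\alpha$, and apply Theorems 5 and 6. Each round uses $O(n^2\log^{3/2}n/\epsilon^2)$ users, so the total is $O(n^2\log^3n/\epsilon^2)$ for large $n$. A user replays the transcript by solving polynomially many submodular minimization problems. Each of these takes polynomially many evaluations of her function [Fuj05]. $\square$

## A Omitted Proofs

**Proof of Lemma 4.** Put each element of $U$ in each $K_v$ independently with probability $p$. Choose the $C_b$ as independent uniform subsets of $[Q]$. There are at most $2N^m$ words. We show that each property fails with probability $o(1)$.

(a) The choice of $m$ gives $p^{11m}\ge n^{-1/5}$. So $|K_I|$ is binomial with mean at least $n^{0.3}$. It violates the stated bounds with probability $\exp(-\Omega(n^{0.3}))$. There are only $\exp(O(m^2n^{1/5}))$ choices of $I$.

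(b) Fix the letters and the thin families. For each letter $b$, a given element lies in $K_b\setminus\bigcup_{I\in\Phi_b}K_I$ with probability at least
$$p\Big(1-\sum_{j\ge1}(\kappa p)^j\Big)\ge p/2 .$$
These events involve disjoint sets of words, so they are independent. The element is thus uncovered with probability at most $e^{-pR/2}\le n^{-2}$. Different elements are independent, so more than $k$ are uncovered with probability at most $(|U|/n^2)^k\le e^{-k}$.

The logarithm of the number of choices of letters and families is $O(Rt\kappa^tm\log N)$. This is at most $n^{0.3}$, because $\kappa^t\le\ell^{70m}\le n^{0.07}$. Since $k\ge n^{0.48}/2$, a union bound applies.

(c) Each of the at most $N^2$ conditions fails with probability $e^{-\Omega(Q)}$, and $\log N=o(Q)$. $\square$

**Proof of Lemma 11.** By fixing the coins and adding empty rounds, we may assume that the protocol is deterministic and has $h-1$ rounds. Let $\Pi_i$ consist of the messages of the first $i$ rounds together with $x_1,\dots,x_i$. Fixing $\Pi_i$ imposes separate conditions on the two players' tables, so their inputs remain independent. Each $\Pi_i$ has entropy at most $B=O(h\exp(n^{1/5}))$.

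Let $\delta_i$ be the expected total variation distance between the law of $x_{i+1}$ given $\Pi_i$ and the uniform law. Then $\delta_0=0$.

For $i\ge1$, let $\mu$ be the round-$i$ message of the player who holds $\sigma_{i+1}$, and condition on $(\Pi_{i-1},\mu)$. There are $N$ candidates for the word $v_{i+1}$, one for each value of $x_i$. The entries of $\sigma_{i+1}$ were independent and uniform before conditioning. So the relative entropies from uniform of its $N$ candidate entries sum to at most $B$ in expectation. By Pinsker's and Jensen's inequalities, a uniformly chosen candidate entry has expected distance at most $\sqrt{B/N}$ from uniform.

The letter $x_i$ and the other round-$i$ message are determined by $\Pi_{i-1}$ and the other player's input. Revealing them therefore does not change the conditional law of $\sigma_{i+1}$. Also, conditioning on $\mu$ does not change the law of $x_i$ given $\Pi_{i-1}$, whose expected distance from uniform is $\delta_{i-1}$. Hence
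$$\delta_i\le\delta_{i-1}+\sqrt{B/N}.$$
It follows that $\delta_{h-1}\le h\sqrt{B/N}=o(1)$. Any function of the transcript equals $x_h$ with probability at most $1/N+\delta_{h-1}=o(1)$. $\square$
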